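# ON THE NUMBERS OF POSITIVE AND NEGATIVE SQUARES IN DIFFERENCE-OF-CONVEX-SOS DECOMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which pairs $(r,s)$ every real polynomial $p$ of degree at most $2d$ in $n$ variables is a convex sum of $r$ squares minus a convex sum of $s$ squares, both of degree at most $2d$. Let $n\ge3$. We prove that $p+\lambda(1+\|x\|^2)^d$ is a convex sum of $2^n$ squares for all large $\lambda$. Hence one negative square suffices for even $d$, and $n+1$ suffice for odd $d$, and neither number can be lowered. We also prove that $2^n$ squares in total suffice, divided between the two components in any positive multiples of a Hurwitz–Radon dimension. This total is optimal when $d\ge2^{n-2}n(n+1)$. In that range, the set of all admissible pairs is determined up to $O(n)$ squares for even $d$ and $O(n^2)$ squares for odd $d$. The constructions use products of Clifford matrices and no semidefinite program.

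**Key words.** DC decomposition, DSOS, DCSOS, inertia of Gram matrices, Clifford algebra

**AMS subject classifications.** 90C26, 11E25, 14N07, 15A66

## 1. Introduction

Throughout, $x=(x_1,\dots,x_n)$, and $\mathbb R[x]_d$ is the space of real polynomials of degree at most $d$. Difference-of-convex (DC) programming minimizes a polynomial $p$ by writing it as $g-h$, with $g$ and $h$ convex, and then linearizing $h$ repeatedly. For $p\in\mathbb R[x]_{2d}$ we study decompositions

$$
p=\sum_{i=1}^r a_i^2-\sum_{j=1}^s b_j^2,\qquad a_i,b_j\in\mathbb R[x]_d. \tag{1.1}
$$

Following Y.S. Niu [7], we call (1.1) a difference-of-sums-of-squares (DSOS) decomposition. If both sums are convex, it is a difference-of-convex-sums-of-squares (DCSOS) decomposition. The two sums play different roles in DC programming, so it is natural to count their squares separately. *Which pairs $(r,s)$ can be prescribed in advance, for all $p$ at once, and does convexity restrict the choice?*

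Niu showed that every $p$ has DSOS and DCSOS decompositions of minimal degree. For a polynomial with $J$ monomials, the spectral DSOS algorithm of [7] uses at most $\min\{2J,\binom{n+d}{n}\}$ squares, and the minimal degree DCSOS algorithm uses at most $4^dJ$. A.A. Ahmadi and G. Hall [1] obtained DC decompositions from interior points of the cone of SOS-convex polynomials.

Over $\mathbb C$, where signs and convexity play no role, R. Fröberg, G. Ottaviani and B. Shapiro [4] proved that $2^n$ squares suffice for a general polynomial. A theorem of G. Blekherman and Z. Teitler [2] then gives $2^{n+1}$ for every polynomial. Recently, D. Brosch and B. Shapiro [3] proved that $2^n$ suffice for every complex polynomial. For $n\ge3$ their construction can be taken real, and it then gives (1.1) with $r=s=2^{n-1}$. They do not address convexity or other distributions of signs.

Signs matter a great deal over $\mathbb R$. A. Pfister [8] writes every nonnegative polynomial as a sum of $2^n$ squares of *rational functions*. In contrast, C. Scheiderer [9] showed that for $n,d\ge2$ a nonempty open set of sums of squares in $\mathbb R[x]_{2d}$ needs at least $d+1$ squares of polynomials. So moving $p$ into the interior of the SOS cone gives, by itself, no bound independent of $d$.

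Our contributions are as follows. Let $n\ge3$ and $d\ge1$, and put

$$
\sigma=1\ \text{ if } d \text{ is even},\qquad \sigma=n+1\ \text{ if } d\text{ is odd}.
$$

Let $\rho_n$ be the Hurwitz–Radon dimension, given by $\rho_1,\dots,\rho_8=2,4,4,8,8,8,8,16$ and $\rho_{n+8}=16\rho_n$. Every $p\in\mathbb R[x]_{2d}$ has a DCSOS decomposition (1.1), with SOS-convex components, in each of these cases:

(i) $(r,s)=(2^n,\sigma)$. Here the second component can be taken to be $\lambda(1+\|x\|^2)^d$ for any sufficiently large $\lambda$ (Theorem 4.1).

(ii) $r+s=2^n$, where $r$ and $s$ are positive multiples of $\rho_n$. This includes $r=s=2^{n-1}$ and allows $s$ of order $2^{n/2}$ (Theorem 4.2).

(iii) $\min\{r,s\}\ge\sigma$ and $r+s\ge2^n+2(n-2)\sigma+7$ (Theorem 4.4).

Conversely, even without convexity, a pair that works for all $p$ satisfies $\min\{r,s\}\ge\sigma$, and satisfies $r+s\ge2^n$ when $d\ge2^{n-2}n(n+1)$. For such $d$, only a thin strip of pairs is left undecided.

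Section 2 proves the necessary conditions and reduces sufficiency to finding one suitable identity between sums of squares. Section 3 develops the Clifford construction that supplies these identities. Section 4 proves the main theorems and compares them with earlier bounds. Section 5 lists what remains open.

## 2. Types of DSOS and DCSOS decompositions

We homogenize with a variable $x_0$. Let $X=(x_0,\dots,x_n)$, let $H_m$ be the space of real forms of degree $m$ in $X$, and put
$$Q=x_0^2+\dots+x_n^2 .$$
Setting $x_0=1$ identifies $H_m$ with $\mathbb R[x]_m$. For a vector $V$ of forms, $\|V\|^2$ is the sum of the squares of its entries, and $\langle V\rangle$ is the ideal they generate.

### 2.1. Universal types

**Definition 2.1** (Universal type). The decomposition (1.1) has *type* $(r,s)$; zero summands are allowed. For given $n$ and $d$, a type is *DSOS-universal* (resp. *DCSOS-universal*) if every $p\in\mathbb R[x]_{2d}$ has a DSOS (resp. DCSOS) decomposition of that type.

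Universality is preserved by exchanging $r$ and $s$ and by increasing either of them. By the spectral theorem, $p$ has a DSOS decomposition of type $(r,s)$ exactly when one of its Gram matrices, in the monomials of degree at most $d$, has at most $r$ positive and at most $s$ negative eigenvalues.

The obstructions come from two standard arguments, parity and a count of parameters.

**Proposition 2.2.** *Let $n\ge2$ and $d\ge1$.*

1. *Every DSOS-universal type satisfies $\min\{r,s\}\ge\sigma$.*
2. *Let $d\ge2^{n-2}n(n+1)$. Then almost every $p\in\mathbb R[x]_{2d}$ has no decomposition (1.1) with $r+s<2^n$, and has no $\lambda\in\mathbb R$ for which $p+\lambda(1+\|x\|^2)^d$ is a sum of $2^n-1$ squares.*

**Proof.** A decomposition of $-(1+\|x\|^2)^d$ homogenizes to $\|B\|^2=Q^d+\|A\|^2$ with $B\in H_d^s$. Thus $B$ has no zero on the sphere $S^n$, and $s\ge1$. If $d$ is odd, then $B:S^n\to\mathbb R^s$ is an odd map, so $s\ge n+1$ by the Borsuk–Ulam theorem. The bound on $r$ follows by symmetry.

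For the second part, put $N_m=\binom{n+m}{n}$. Then

$$
\frac{N_{2d}}{N_d}=2^n\prod_{j=1}^n\Big(1-\frac{j}{2(d+j)}\Big)\ge 2^n-\frac{2^{n-2}n(n+1)}{d+1}\ge2^n-1+\frac1{d+1}.
$$

Since $N_d>d+1$, we get $(2^n-1)N_d+1<N_{2d}$. The exceptional polynomials therefore lie in finitely many polynomial images of spaces of dimension less than $N_{2d}$. These images have measure zero. ∎

### 2.2. A sufficient condition

A polynomial $F$ is *SOS-convex* [5] if $Y^T\nabla^2F(X)\,Y$ is a sum of squares in $(X,Y)$. This implies convexity, and it is preserved by affine substitutions such as $x_0=1$. Let $\mathcal K\subset H_{2d}$ be the convex cone of SOS-convex forms. It is known to have interior points [1]; we need a particular one.

**Lemma 2.3.** *The form $Q^d$ lies in the interior of $\mathcal K$.*

**Proof.** We have
$$Y^T\nabla^2(Q^d)Y=2d\,Q^{d-1}\|Y\|^2+4d(d-1)\,Q^{d-2}(X^TY)^2 .$$
The second term is a sum of squares, and is absent if $d=1$. The first has a positive definite diagonal Gram matrix in the monomials $X^\alpha Y_i$ with $|\alpha|=d-1$. For $F\in H_{2d}$, the form $Y^T\nabla^2F\,Y$ has a Gram matrix in the same monomials, which can be chosen linear in $F$. Hence $Q^d+F\in\mathcal K$ for all small $F$. ∎

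**Definition 2.4** (Full vector). A vector $V$ of real or complex forms of a common degree is *$m$-full* if $\langle V\rangle$ contains every form of degree at least $m$.

This condition says that one matrix, linear in the coefficients of $V$, is surjective. So it is Zariski open, and for real $V$ it means the same over $\mathbb R$ and over $\mathbb C$. It is unchanged by invertible linear changes of variables, and by multiplying $V$ by an invertible constant matrix.

**Lemma 2.5.** *Let $V\in H_d^m$ be $2d$-full, let $q$ be a nondegenerate quadratic form on $\mathbb R^m$, and let $P\in H_{2d}$. For all large $\lambda$ there is $\delta\in H_d^m$, with coefficients of size $O(1/\lambda)$, such that $q(V+\delta)=q(V)+P/\lambda$.*

**Proof.** Let $\beta$ be the symmetric bilinear form with $q(f)=\beta(f,f)$. By hypothesis, the map $\delta\mapsto2\beta(V,\delta)$ sends $H_d^m$ onto $H_{2d}$. Let $R$ be a linear right inverse. Fix a norm $|\cdot|$ on $H_d^m$ and $\kappa>0$ with $|R\beta(\delta,\delta')|\le\kappa|\delta||\delta'|$.

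Put $\tau=|RP|/\lambda$ and take $\lambda$ so large that $\kappa\tau\le1/8$. Then

$$
\delta\longmapsto R\big(P/\lambda-q(\delta)\big) \tag{2.1}
$$

maps the ball $|\delta|\le2\tau$ into itself, with Lipschitz constant at most $4\kappa\tau\le1/2$. Its fixed point satisfies $2\beta(V,\delta)+q(\delta)=P/\lambda$. ∎

The next criterion adds convexity to the argument of [3], which perturbs a regular zero and rescales.

**Proposition 2.6.** *Let $A\in H_d^r$ and $B\in H_d^s$. Suppose that $(A,B)$ is $2d$-full and that $\|A\|^2=\|B\|^2\in\operatorname{int}\mathcal K$. Then $(r,s)$ is DCSOS-universal, with SOS-convex components.*

**Proof.** Let $P\in H_{2d}$ be the homogenization of $p$. Apply Lemma 2.5 with $q(f',f'')=\|f'\|^2-\|f''\|^2$, and write $\delta=(\delta',\delta'')$. This gives
$$P=\lambda\|A+\delta'\|^2-\lambda\|B+\delta''\|^2 .$$
Both components lie in $\mathcal K$ for large $\lambda$. Now set $x_0=1$. ∎

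**Example 2.7.** Let $n=3$ and $d=2$. Take two columns of the Euler–Rodrigues rotation matrix:

$$
\begin{aligned}
A&=\big(x_0^2+x_1^2-x_2^2-x_3^2,\ \ 2x_1x_2+2x_0x_3,\ \ 2x_1x_3-2x_0x_2\big),\\
B&=\big(2x_1x_2-2x_0x_3,\ \ x_0^2-x_1^2+x_2^2-x_3^2,\ \ 2x_2x_3+2x_0x_1\big).
\end{aligned}
$$

Then $\|A\|^2=\|B\|^2=Q^2$. The ideal $\langle A,B\rangle$ is generated by
$$x_0x_3,\quad x_1x_2,\quad x_0^2-x_3^2,\quad x_1^2-x_2^2,\quad x_1x_3-x_0x_2,\quad x_2x_3+x_0x_1 .$$
Modulo the last four generators, every cubic monomial is a multiple of one of the first two. So $(A,B)$ is $3$-full, and $(3,3)$ is DCSOS-universal for quartics in three variables. In particular, Proposition 2.2(2) needs some lower bound on $d$.

## 3. Full vectors from Clifford systems

We need vectors that generate a large ideal and also satisfy a prescribed quadratic identity. The identity will be automatic for products of matrices $M$ with $M^TM=Q\cdot I$ and constant orthogonal matrices. The work lies in proving fullness. We argue over $\mathbb C$ unless stated otherwise, and write $\mathrm i=\sqrt{-1}$.

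### 3.1. Products of linear matrices

**Definition 3.1** (Generating matrix). Let $L$ be an $m\times m$ matrix of linear forms, let $\Gamma\subset GL_m(\mathbb C)$ be a connected algebraic group, and let $e\in\mathbb C^m$. For $g_1,g_2,\ldots\in\Gamma$ put

$$
V_0=e,\qquad V_k=L\,g_kV_{k-1}. \tag{3.1}
$$

The triple $(L,\Gamma,e)$ is *generating* if, for each $d\ge0$, some $(g_1,\dots,g_d)\in\Gamma^d$ makes $V_d$ $(2d-1)$-full. For $d=0$ this means $e\ne0$. When $\Gamma=GL_m(\mathbb C)$, the choice of $e\neq0$ is immaterial, and we simply say that $L$ is generating.

Since $\Gamma^d$ is irreducible, finitely many nonempty Zariski open conditions on it hold simultaneously. We may therefore verify each condition with a different choice of the $g_k$.

The following lemma adds one variable and doubles the size of the matrix. Its Step 2 has the same shape as an argument in [3, Lemma 6], which treats products of triangular $2\times2$ matrices in three variables.

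**Lemma 3.2.** *Let $\gamma$ be an $h\times h$ matrix of linear forms in a possibly empty list of variables $y$, and let $K\in GL_h(\mathbb C)$. Suppose that $L(z,y)=zI+\gamma K$ is generating over $\mathbb C[z,y]$. Let $\Gamma\subset GL_{2h}(\mathbb C)$ be a connected algebraic group containing*

$$
U=\begin{pmatrix}I&0\\K&I\end{pmatrix}\quad\text{and}\quad D(S)=\begin{pmatrix}S&0\\0&S^{-T}\end{pmatrix}\quad\text{for all }S\in GL_h(\mathbb C).
$$

*Let $e=(w,0)$ with $0\ne w\in\mathbb C^h$, and let*

$$
M=\begin{pmatrix}uI&\gamma\\\gamma&vI\end{pmatrix}. \tag{3.2}
$$

*Then $(M,\Gamma,e)$ is generating over $\mathbb C[u,v,y]$.*

**Proof.** We first prove the assertion for the triangular matrix
$$T=\begin{pmatrix}uI&\gamma\\0&vI\end{pmatrix},$$
by induction on $d$. The case $d=0$ is clear. Let $d\ge1$, define $V_k$ by (3.1) with the matrix $T$, and split $g_dV_{d-1}=(V',V'')$ into halves. Then
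$$V_d=(uV'+\gamma V'',\ vV'').$$

*Step 1: three conditions.* Consider the following Zariski open conditions on $\Gamma^d$:

(a) $V_{d-1}$ is $(2d-3)$-full over $\mathbb C[u,v,y]$;

(b) $V_d|_{v=0}$ is $(2d-1)$-full over $\mathbb C[u,y]$;

(c) $V''|_{u=0}$ is $(2d-3)$-full over $\mathbb C[v,y]$.

Condition (a) can be met by the induction hypothesis.

For (b), take $g_k=UD(S_k)$. On $v=0$ we have $Tg_k(f,0)=(L(u,y)S_kf,\,0)$. Hence
$$V_d|_{v=0}=(LS_d\cdots LS_1w,\ 0),\qquad L=L(u,y),$$
which is $(2d-1)$-full for suitable $S_k$.

For (c), take $g_k=D\big((KS_kK^{-1})^{-T}\big)U$. The lower half of $g_k(f',f'')$ is then $KS_kK^{-1}(Kf'+f'')$. Let $W_k$ be the lower half of $g_kV_{k-1}$ on $u=0$, so that $V_k|_{u=0}=(\gamma W_k,vW_k)$. We obtain
$$W_1=KS_1w,\qquad W_{k+1}=KS_{k+1}K^{-1}(K\gamma+vI)W_k=KS_{k+1}L(v,y)K^{-1}W_k .$$
Thus $V''|_{u=0}=W_d=KS_dLS_{d-1}\cdots LS_1w$, with $d-1$ factors $L=L(v,y)$. This is $(2d-3)$-full for suitable $S_k$.

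*Step 2: fullness.* Choose a point of $\Gamma^d$ satisfying (a), (b) and (c). Let $F$ be a form of degree $2d-1$. By (b), there is a form $F_1$ of degree $2d-2$ with $F-vF_1\in\langle V_d\rangle$. By (c), there is a form $F_2$ of degree $2d-3$ with $F_1-uF_2\in\langle V''\rangle$, where $F_2=0$ if $d=1$. The entries of $vV''$ are entries of $V_d$, so $F-uvF_2\in\langle V_d\rangle$.

By (a), $F_2\in\langle V_{d-1}\rangle$. Moreover,
$$uv\,g_dV_{d-1}=\begin{pmatrix}vI&-\gamma\\0&uI\end{pmatrix}V_d .$$
Therefore $uvF_2\in\langle V_d\rangle$, and so $F\in\langle V_d\rangle$. This completes the induction for $T$.

*Step 3: from $T$ to $M$.* Fix $d\ge1$ and $g_1,\dots,g_d$ as in Step 2. By openness, $V_d$ stays $(2d-1)$-full when $T$ is replaced, for a small $\varepsilon>0$, by

$$
\begin{pmatrix}uI&\gamma\\\varepsilon^2\gamma&vI\end{pmatrix}=D^{-1}M(u,v,\varepsilon y)\,D,\qquad D=D(\sqrt\varepsilon\,I)\in\Gamma .
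$$

Up to the left factor $D^{-1}$ and the invertible substitution $y\mapsto\varepsilon y$, the resulting vector is the one given by (3.1) for $M$ and the elements $Dg_1,\ Dg_2D^{-1},\dots,Dg_dD^{-1}$ of $\Gamma$. ∎

### 3.2. Clifford systems

**Definition 3.3** (Clifford system). A *Clifford system* of length $k$ and size $m$ is a list of $m\times m$ matrices $J_1,\dots,J_k$ with $J_i^2=-I$ and $J_iJ_j=-J_jJ_i$ for $i\ne j$. Its *pencil* is $x_0I+\sum_ix_iJ_i$. The system is *regular* if $m=2^k$ and every product $J_{i_1}\cdots J_{i_l}$ with $l\ge1$ and $i_1<\dots<i_l$ has trace zero.

We use three classical facts.

- Such a product has trace zero whenever $l$ is even, because it anticommutes with $J_{i_1}$.
- Two regular systems of the same length are conjugate over $\mathbb C$. Indeed, they define representations of the finite Clifford group of order $2^{k+1}$ with the same character.
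- Every irreducible *real* Clifford system of length $n$ has size $\rho_n$, and there is one consisting of skew-symmetric matrices [6, Chapter I, §5].

Note that $\rho_n$ divides $2^{n-1}$ when $n\ge3$.

**Proposition 3.4.** *For every $k\ge0$, regular Clifford systems of length $k$ exist, and their pencils are generating.*

**Proof.** For $k=0$ the pencil is $(x_0)$, and $x_0^d$ is $(2d-1)$-full over $\mathbb C[x_0]$.

Let $k\ge1$ and let $J_1,\dots,J_{k-1}$ be regular. In (3.2), put
$$\gamma=\sum_{i=1}^{k-1}x_iJ_i,\qquad u=x_0+\mathrm ix_k,\qquad v=x_0-\mathrm ix_k .$$
Then $M$ is the pencil of the Clifford system

$$
\begin{pmatrix}0&J_i\\J_i&0\end{pmatrix}\ \ (1\le i<k),\qquad \begin{pmatrix}\mathrm iI&0\\0&-\mathrm iI\end{pmatrix}. \tag{3.3}
$$

Consider a nonempty product of distinct members of (3.3). If it has an odd number of off-diagonal factors, its diagonal blocks vanish. Otherwise it either has even length, or has two opposite diagonal blocks. In each case its trace is zero, so (3.3) is regular.

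By the induction hypothesis and Lemma 3.2, with $K=I$ and $\Gamma=GL_{2^k}(\mathbb C)$, the pencil $M$ is generating. Every regular system of length $k$ is conjugate to (3.3), so its pencil is generating too. ∎

The main step is to restrict the $g_k$ to the orthogonal group. This is possible because the matrix $K$ in Lemma 3.2 can be chosen skew-symmetric.

**Theorem 3.5.** *Let $n\ge3$ and $N=2^n$. There is a real $N\times N$ matrix $M$ of linear forms in $X$ with the following properties.*

1. *$M$ is block diagonal with blocks of size $\rho_n$, and $M^TM=Q\cdot I$.*
2. *$(M,SO_N(\mathbb C),e)$ is generating for every nonzero $e\in\mathbb C^N$ with $e^Te=0$.*
3. *$M\Omega M=Q\,\Omega$ for some $\Omega\in SO_N(\mathbb C)$.*

**Proof.** Put $h=2^{n-1}$. Since $\rho_n$ divides $h$, there is a real skew-symmetric Clifford system $J_1,\dots,J_n$ of size $h$. Define $M$ by (3.2), with
$$\gamma=\sum_{i=1}^{n-1}x_iJ_i,\qquad u=x_0+\mathrm ix_n,\qquad v=x_0-\mathrm ix_n,$$
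and put $K=J_n$. Equip $\mathbb C^{2h}$ with the quadratic form $q(f',f'')=f'^Tf''$. Since $\gamma$ is skew-symmetric and $\gamma^T\gamma=(x_1^2+\dots+x_{n-1}^2)I$, we have

$$
q(Mf)=Q\cdot q(f). \tag{3.4}
$$

The matrices $J_iK$, for $1\le i<n$, form a Clifford system of length $n-1$ and size $2^{n-1}$. Up to sign, its nonempty products are nonempty products of an even number of distinct $J_i$. So this system is regular, and $zI+\gamma K$ is generating by Proposition 3.4.

The connected group $SO(q)$ contains every $D(S)$. It also contains $U$, because $K$ is skew-symmetric. By Lemma 3.2, $(M,SO(q),(w,0))$ is generating. Since $SO(q)$ acts transitively on nonzero isotropic vectors, $(w,0)$ may be replaced by any of them.

Next, let $\Omega=\begin{pmatrix}0&K\\K&0\end{pmatrix}$. It preserves $q$, and its determinant is $(-1)^h(\det K)^2=1$. It anticommutes with every matrix in (3.3), taken with $k=n$. Hence
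$$M\Omega M=\Omega\,(2x_0I-M)M=Q\,\Omega .$$

It remains to choose real coordinates. The real subspace $E=\{(f,\bar f):f\in\mathbb C^h\}$ has complexification $\mathbb C^{2h}$. The form $q$ is positive definite on $E$, and $M(X)$ preserves $E$ for real $X$. In an orthonormal basis of $E$, the group $SO(q)$ becomes $SO_N(\mathbb C)$, and $M$ becomes the pencil of a real Clifford system of length $n$. By (3.4), $M^TM=Q\cdot I$, so this system is skew-symmetric. Consequently $E$ is an orthogonal sum of irreducible invariant subspaces, each of dimension $\rho_n$. An orthonormal basis adapted to this sum gives all three properties. ∎

We will also use that every neighborhood of $I$ in a real group $SO(r,s)$ is Zariski dense in the complex special orthogonal group of the same form. Indeed, if a polynomial vanishes on such a neighborhood, then its composition with the exponential map vanishes near $0$ on the real Lie algebra, and hence on its complexification. The complex group is connected, so the polynomial vanishes on all of it.

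### 3.3. Gluing full vectors

To reach types that are not multiples of $\rho_n$, we combine vectors defined in fewer variables. As in [4], we pass to dual variables and track divisibility by linear forms.

Let $V^\perp$ be the set of complex forms $f$ in the dual variables such that $F(\partial)f=0$ for every entry $F$ of $V$. Its part of degree $m$ is the annihilator of the part of degree $m$ of $\langle V\rangle$. Thus $V$ is $m$-full exactly when $V^\perp$ has no nonzero form of degree at least $m$. For a linear form $\ell$, let $\operatorname{ord}_\ell f$ be the largest $j$ such that $\ell^j$ divides $f$.

**Definition 3.6** (Gluable vector). A real vector $V$ of forms of degree $d$ is *gluable* if there is a real linear form $\ell\ne0$ in the dual variables such that
$$\deg f+\operatorname{ord}_\ell f<2d\qquad\text{for all nonzero }f\in V^\perp .$$

In particular, a gluable vector is $2d$-full.

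**Proposition 3.7.** *For $n\ge3$ and $d\ge1$ there is a gluable $V\in H_d^{2^n}$ with $\|V\|^2=Q^d$.*

**Proof.** Take $M$ from Theorem 3.5. Regard the vector $V_d$ of (3.1) as a function of $(g_1,\dots,g_d,e)$ in the irreducible variety $SO_N(\mathbb C)^d\times\mathbb C^N$. Let $\xi_0,\dots,\xi_n$ be the dual variables. For $0\le j\le d$, consider the condition

$(G_j)$: no nonzero $f\in V_d^\perp$ of degree $2d-j$ is divisible by $\xi_0^j$.

It expresses the injectivity of a linear map, so it is Zariski open.

To show that it can be met, put $t=\lfloor j/2\rfloor$. By Theorem 3.5(2), choose $e$ and $g_1,\dots,g_{d-2t}$ so that $V_{d-2t}$ is $(2d-4t-1)$-full. Let the remaining $2t$ matrices be $I,\Omega,I,\Omega,\dots$ in this order. By Theorem 3.5(3), $V_d=Q^t\,\Omega^tV_{d-2t}$.

Let $f\in V_d^\perp$ have degree $2d-j$, and let $\Delta=Q(\partial)$ be the Laplacian. Then $\Delta^tf$ lies in $V_{d-2t}^\perp$ and has degree $2d-j-2t\ge2d-4t-1$. Hence $\Delta^tf=0$. Suppose that $f\ne0$ and that its lowest term in $\xi_0$ is $\xi_0^cf_c$, with $c\ge j\ge2t$. Then the coefficient of $\xi_0^{c-2t}$ in $\Delta^tf$ is $\frac{c!}{(c-2t)!}f_c\ne0$, a contradiction. So $(G_j)$ holds for this choice.

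By Zariski density, all the conditions $(G_j)$ hold at one point of $SO_N(\mathbb R)^d\times\mathbb R^N$. Scale $e$ to unit length and put $V=V_d$. Then $\|V\|^2=Q^d$.

Finally, let $0\ne f\in V^\perp$. By $(G_0)$, the vector $V$ is $2d$-full, so $\deg f=2d-j$ for some $j\ge1$. If $\xi_0^j$ divided $f$, then $j\le2d-j$, so $j\le d$, contradicting $(G_j)$. Thus $V$ is gluable with $\ell=\xi_0$. ∎

**Lemma 3.8.** *Let $V$ and $W$ be gluable vectors of degree $d$, each in $k+1$ variables. After a real linear substitution in each of them, their concatenation is a gluable vector in $k+2$ variables.*

**Proof.** Use variables $(u,v,z)$, where $z=(z_1,\dots,z_k)$, and dual variables $(\xi,\eta,\zeta)$. After linear changes of variables, we may assume that $V=V(u,z)$ is gluable with $\ell=\xi$, and that $W=W(v,z)$ is gluable with $\ell=\eta$.

Let $0\ne f\in(V,W)^\perp$ have degree $m$. Write
$$f=\xi^a\eta^b(\xi+\eta)^j\tilde f,$$
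with $a$, $b$ and $j$ maximal. The coefficient of $\eta^b$ in $f$ is the nonzero form $\xi^{a+j}\tilde f|_{\eta=0}$, of degree $m-b$. It lies in $V^\perp$, because $V(\partial)$ does not involve $\partial_\eta$. Hence
$$m-b+a+j<2d .$$
By symmetry, $m-a+b+j<2d$. Adding the two inequalities gives $m+j<2d$. So $(V,W)$ is gluable with $\ell=\xi+\eta$. ∎

## 4. DCSOS decompositions of prescribed type

For every positive semidefinite quadratic form $Q'$ in $X$, the power $Q'^d$ is a sum of $\sigma$ squares. For even $d$ it is a square. For odd $d$, multiply the square $Q'^{d-1}$ by a diagonalization of $Q'$. Also $Q'^d\in\mathcal K$, since it arises from $Q^d$ by a linear substitution.

### 4.1. Decompositions with the fewest negative squares

**Theorem 4.1.** *Let $n\ge3$, $d\ge1$ and $p\in\mathbb R[x]_{2d}$. For all sufficiently large $\lambda$, the polynomial*
$$p+\lambda(1+\|x\|^2)^d$$
*is SOS-convex and is a sum of $2^n$ squares of elements of $\mathbb R[x]_d$. Consequently, $(2^n,\sigma)$ is DCSOS-universal, with SOS-convex components.*

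**Proof.** Take $V$ from Proposition 3.7, and let $P\in H_{2d}$ be the homogenization of $p$. Lemma 2.5, with the Euclidean form $q$, gives
$$P+\lambda Q^d=\lambda\|V+\delta\|^2$$
for all large $\lambda$. By Lemma 2.3, this form lies in $\mathcal K$ for all large $\lambda$. The form $\lambda Q^d$ lies in $\mathcal K$ and is a sum of $\sigma$ squares. Now set $x_0=1$. ∎

By Proposition 2.2, the number $\sigma$ is optimal for every $d$. The number $2^n$ in the first assertion is optimal for $d\ge2^{n-2}n(n+1)$.

### 4.2. Decompositions with $2^n$ squares in total

**Theorem 4.2.** *Let $n\ge3$ and $d\ge1$. Let $r$ and $s$ be positive multiples of $\rho_n$ with $r+s=2^n$. Then $(r,s)$ is DCSOS-universal, with SOS-convex components.*

**Proof.** Take $M$ from Theorem 3.5. Put
$$C=\operatorname{diag}(I_r,\mathrm iI_s),\qquad q(f)=(Cf)^T(Cf),\qquad e=(1,0,\dots,0,1)^T .$$
The form $q$ is real of signature $(r,s)$, and $q(e)=0$. Since $\rho_n$ divides $r$, the matrix $C$ commutes with $M$. Hence $q(Mf)=Q\cdot q(f)$.

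By Theorem 3.5, $(M,SO_N(\mathbb C),Ce)$ is generating. Conjugating by $C$ shows that $(M,\Gamma,e)$ is generating, where $\Gamma=C^{-1}SO_N(\mathbb C)\,C$ is the complex special orthogonal group of $q$. By Zariski density, there are real $g_1,\dots,g_d\in SO(r,s)$, arbitrarily close to $I$, for which

$$
(A,B)=Mg_d\cdots Mg_1e\in H_d^r\times H_d^s \tag{4.1}
$$

is $2d$-full. We have $\|A\|^2-\|B\|^2=Q^dq(e)=0$.

When all $g_k$ equal $I$, the block structure of $M$ gives $\|A\|^2=Q^d$. By Lemma 2.3 and continuity, $\|A\|^2\in\operatorname{int}\mathcal K$ once the $g_k$ are close enough to $I$. Proposition 2.6 now applies. ∎

**Corollary 4.3.** *Every polynomial of degree $2d-1$ or $2d$ in $n\ge3$ variables has a DCSOS decomposition of minimal degree $2d$ with $2^{n-1}$ squares in each component. If $d\ge2^{n-2}n(n+1)$, then for almost every $p\in\mathbb R[x]_{2d}$ the least total number of squares in (1.1) is exactly $2^n$, with or without convexity.*

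**Proof.** Combine Theorem 4.2, for $r=s=2^{n-1}$, with Proposition 2.2(2). ∎

The proof of Theorem 4.2 gives the following procedure. Its first two steps do not depend on $p$.

**Algorithm 4.1** Clifford DCSOS Decomposition

**Input:** $p\in\mathbb R[x]_{2d}$ with homogenization $P$; a type $(r,s)$ as in Theorem 4.2.

**Output:** A DCSOS decomposition of $p$ of type $(r,s)$.

**Step 1:** Choose general $g_1,\dots,g_d\in SO(r,s)$ sufficiently close to $I$, and form $V=(A,B)$ by (4.1).

**Step 2:** Compute a right inverse $R$ of the linear map $(\delta',\delta'')\mapsto2A^T\delta'-2B^T\delta''$.

**Step 3:** For a sufficiently large $\lambda$, let $(\delta',\delta'')$ be the limit of the iteration (2.1) started at $0$.

**return** $\lambda\|A+\delta'\|^2-\lambda\|B+\delta''\|^2$ at $x_0=1$.

Step 3 converges geometrically. Unlike the algorithms of [7], it is not a finite formula, and we give no explicit bound on $\lambda$.

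### 4.3. Other types

**Theorem 4.4.** *Let $n\ge3$ and $d\ge1$. If $\min\{r,s\}\ge\sigma$ and $r+s\ge2^n+2(n-2)\sigma+7$, then $(r,s)$ is DCSOS-universal, with SOS-convex components.*

**Proof.** By Theorem 4.1 and symmetry, we may assume $r,s<2^n$. Put $r'=r-(n-2)\sigma$ and $s'=s-(n-2)\sigma$. Then $r'+s'\ge2^n+7$, so $8\le r'<2^n$. Let
$$a=8\lfloor r'/8\rfloor,\qquad b=2^n-a .$$
These are positive multiples of $8$ smaller than $2^n$, with $a\le r'$ and $b\le s'$. Each is a sum of at most $n-3$ distinct powers $2^k$ with $3\le k<n$.

For each term $2^k$ in these two sums, Proposition 3.7 provides a gluable vector of length $2^k$ in $k+1$ variables. The lengths are powers of two that add up to $2^n$. So, as long as more than one vector remains, the smallest length occurs at least twice, and Lemma 3.8 merges two vectors of that length.

We end with a gluable vector in $H_d^{2^n}$. It consists of the original vectors $V^{(i)}$ after real linear substitutions. Thus $\|V^{(i)}\|^2=Q_i^d$ for positive semidefinite quadratic forms $Q_i$.

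Let $A$ consist of the following entries:

- the vectors $V^{(i)}$ belonging to $a$;
- for each $i$ belonging to $b$, a list of $\sigma$ forms whose squares sum to $Q_i^d$;
- a list of $\sigma$ forms whose squares sum to $Q^d$.

Define $B$ in the same way, with $a$ and $b$ exchanged. Then $A$ has at most $a+(n-2)\sigma\le r$ entries, and $B$ has at most $b+(n-2)\sigma\le s$ entries. The vector $(A,B)$ contains every $V^{(i)}$, so it is $2d$-full. Moreover,
$$\|A\|^2=\|B\|^2=Q^d+\sum_iQ_i^d\in\operatorname{int}\mathcal K .$$
Proposition 2.6 completes the proof. ∎

### 4.4. Comparisons of decompositions

Table 4.1 lists decompositions of degree at most $2d$ that are available for every $p\in\mathbb R[x]_{2d}$ when $n\ge3$. As before, $J$ is the number of monomials of $p$.

**Table 4.1.** *Numbers of squares in DSOS and DCSOS decompositions*

| Method | Squares | Convexity guaranteed |
|---|---|---|
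| Spectral [7, Algorithm 3.5] | $r+s\le\min\{2J,\binom{n+d}{n}\}$ | no |
| Minimal degree [7, Algorithm 4.3] | $r+s\le4^dJ$ | yes |
| [4, Corollary 1] and polarization | $(2^n,2^n)$ | no |
| Real form of the construction in [3] | $(2^{n-1},2^{n-1})$ | no |
| Theorem 4.1 | $(2^n,\sigma)$ | yes |
| Theorem 4.2 | $r+s=2^n$, both positive multiples of $\rho_n$ | yes |
| Theorem 4.4 | $r,s\ge\sigma$ and $r+s\ge2^n+2(n-2)\sigma+7$ | yes |

For example, take $n=7$ and $d$ even. The types $(128,1)$, $(120,8)$, $(112,16),\dots,(64,64)$ are all DCSOS-universal. For $d\ge1792$, no type with $r+s\le127$ is even DSOS-universal.

## 5. Conclusion and Perspectives

For $n\ge3$, the smaller entry of a universal type can be as small as $\sigma$ and no smaller. If also $d\ge2^{n-2}n(n+1)$, the sum of the two entries can be as small as $2^n$ and no smaller. Requiring convex, or even SOS-convex, components changes neither of these two minima.

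The classification is not complete. Some types with $2^n\le r+s<2^n+2(n-2)\sigma+7$ remain undecided; the most attractive is $(2^n-1,1)$ for large even $d$. Our construction needs $n\ge3$, and we do not know whether Theorem 4.1 holds for $n=2$. For small $d$, fewer than $2^n$ squares can suffice, as Example 2.7 shows. Finally, the use of Algorithm 4.1 in DC programming would call for bounds on $\lambda$, which governs the curvature of the two components.

## REFERENCES

[1] A. A. Ahmadi and G. Hall, *DC decomposition of nonconvex polynomials with algebraic techniques*, Math. Program., 169 (2018), pp. 69–94.

[2] G. Blekherman and Z. Teitler, *On maximum, typical and generic ranks*, Math. Ann., 362 (2015), pp. 1021–1031.

[3] D. Brosch and B. Shapiro, *A uniform bound for sums of powers of complex forms*, 2026, arXiv:2612.09441.

[4] R. Fröberg, G. Ottaviani, and B. Shapiro, *On the Waring problem for polynomial rings*, Proc. Natl. Acad. Sci. USA, 109 (2012), pp. 5600–5602, arXiv:1112.1371.

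[5] J. W. Helton and J. Nie, *Semidefinite representation of convex sets*, Math. Program., 122 (2010), pp. 21–64.

[6] H. B. Lawson and M.-L. Michelsohn, *Spin Geometry*, Princeton University Press, 1989.

[7] Y. S. Niu, *On difference-of-SOS and difference-of-convex-SOS decompositions for polynomials*, 2018, arXiv:1803.09900.

[8] A. Pfister, *Zur Darstellung definiter Funktionen als Summe von Quadraten*, Invent. Math., 4 (1967), pp. 229–237.

[9] C. Scheiderer, *Sum of squares length of real forms*, Math. Z., 286 (2017), pp. 559–570, arXiv:1603.05430.
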